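\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Computing First-Price Pacing Equilibria\\ with Bid-Dependent Temperatures Is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-price pacing equilibria are unique and solve a convex program, and entropic smoothing at a fixed temperature preserves both properties. The multi-slot solver of Xie et al.\ instead sets each request's temperature to $\alpha$ times the standard deviation of its current scores. We ask what problem the fixed points of such a solver define. For every $\alpha>0$ there can be exponentially many, and finding one to constant accuracy is PPAD-complete. The same holds far beyond this rule. Among Lipschitz, order-preserving rules that respond only to the standardized scores of three or more candidates, equilibrium bids are always unique exactly when the rule is bid-maximizing, and every rule that is not a gradient is PPAD-hard. Lowering the temperature aggravates the worst case. For small $\alpha$ it is PPAD-hard to meet the budgets, or to estimate equilibrium bids, within a factor $e^{\gamma/\alpha}$, where $\gamma>0$ is an absolute constant; on the same class of markets a closed-form guess achieves $e^{3/\alpha}$. A temperature proportional to the clearing threshold is also scale-free, and it restores uniqueness and linear convergence.
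\end{abstract}

\section{Introduction}\label{sec:intro}

In a pacing equilibrium of an ad market, each campaign has lowered its bid just enough to respect its budget. Under second-price payments these equilibria can be multiple and are PPAD-hard to find~\cite{sppe,ckk}. Under first-price payments the bids are unique and minimize a convex function~\cite{fppe,ak}. For this reason Xie, Tu, Gao, Zhang, and Kumar~\cite{xie} use a first-price model to define the \emph{equilibrium price anchor} of a campaign, which is its equilibrium bid. They compute anchors by replacing each request's top-$K$ allocation with a Fermi--Dirac allocation at a small temperature.

Their theory fixes the temperatures. Their solver recomputes them from the scores $s_i$ of each request $i$, as
\begin{equation}\label{eq:std}
T_i=\alpha\std(s_i),
\end{equation}
ending at $\alpha=0.01$. The choice is natural, because the scale of the equilibrium scores is unknown in advance. They show that any limit of the solver is the unique smoothed equilibrium at the temperatures which that limit generates~\cite[Section~5.5]{xie}. But different limits would generate different temperatures. So is the self-consistent equilibrium unique, and can it be found efficiently?

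It need not be unique, even with three campaigns and two single-slot requests. Let the caps be $1$ and the scores be
\begin{equation}\label{eq:toy}
(b_0,\ 0.8\,b_1,\ 0.5\,b_2)\qquad\text{and}\qquad(b_0,\ 0.5\,b_1,\ 0.01\,b_2).
\end{equation}
At $\alpha=0.01$, moving the bids from $(1,1,1)$ to $(1,0.9,e^{-3})$ \emph{raises} the spend of both campaigns that lowered their bids. For suitable budgets both vectors are equilibria, and campaign~2 has two anchors that differ by a factor of $20$ (Proposition~\ref{prop:toy}). The underlying effect is that a losing bid can move the temperature, and with it the spend of other campaigns, while paying almost nothing. We show that such effects can simulate circuits, and that no other measure of spread avoids them at low temperature.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A classification of standardized rules} (Sections~\ref{sec:model} and~\ref{sec:hard}). We study all rules that are invariant under shifting and rescaling the scores. Such a rule has unique equilibrium bids in every market if and only if it is bid-maximizing. If it is not a gradient, its markets simulate arbitrary affine variational inequalities on a box, and equilibrium computation is PPAD-hard. This applies to \eqref{eq:std} for every $\alpha>0$, every number $n\ge3$ of candidates, and every number $K<n$ of slots.
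\item \textbf{Tight inapproximability at low temperature} (Section~\ref{sec:cold}). Take \eqref{eq:std} with three candidates and one slot. Unless PPAD has polynomial-time algorithms, the best factor within which every anchor can be estimated efficiently is $e^{\Theta(1/\alpha)}$. The same is true of meeting every budget.
\item \textbf{Two ways to keep the anchor well defined} (Section~\ref{sec:repair}). We give an explicit condition for local uniqueness under \eqref{eq:std}. We also give a scale-free temperature under which the log-ratio bid update is a global contraction.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Closest work.} The model, the smoothed market, and the rule \eqref{eq:std} come from Xie et al.~\cite{xie}. They report that perturbed starting bids lead to the same anchors on their workload. None of their theorems is contradicted here. Afiouni and Kroer~\cite{ak} give two sets of sufficient conditions for a unique pacing equilibrium: bid maximization with pay-your-bid pricing, and payment monotonicity with further regularity. Part~(i) of Theorem~\ref{thm:main} is a case of the first. We add that, among standardized rules, bid maximization is also necessary, and we prove the hardness results.

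\paragraph{Complexity of pacing.} Chen, Kroer, and Kumar~\cite{ckk} prove that second-price pacing is PPAD-complete. Chen and Li~\cite{chenli} obtain constant inapproximability, and Liu~\cite{liu} the optimal constant. Their reductions pass signals through second prices, whereas here every winner pays its own score. We share with them the task of stopping a gate from disturbing its inputs, and like~\cite{chenli,liu} we reduce from \textsc{Pure-Circuit}~\cite{pure}. Filos-Ratsikas, Kokkalis, and Latifian~\cite{fkl} study Nash equilibria of first-price auctions with pacing strategies, which is a different solution concept.

\paragraph{Universality arguments.} The idea that one non-monotone example makes a whole class of markets PPAD-hard is due to Chen, Paparas, and Yannakakis~\cite{cpy}, for exchange economies. Our gadgets follow classical electrical network synthesis~\cite{belevitch}, which builds matrices from resistors, ideal transformers, and a non-reciprocal element, and removes internal nodes by Schur complements. The new step is that invariance under shifts and rescalings always supplies an ideal transformer.

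\paragraph{Smoothing.} The Fermi--Dirac allocation is the limited multi-label projection of~\cite{lml}. Standardizing scores before a softmax is also used in machine learning, for example in knowledge distillation~\cite{sun}.

\section{Pacing Equilibria under Standardized Rules}\label{sec:model}

\subsection{Setting and notation}

Campaign $j$ has a budget $B_j>0$ and a bid $0<b_j\le\cp_j$. If it is a candidate in request $i$, it has a rate $r_{ij}>0$ there and a score $s_{ij}=r_{ij}b_j$. Every campaign is a candidate somewhere. Rates can be brought into $(0,1]$ by dividing them by a constant and multiplying the caps by it. Given allocations $p_{ij}$, campaign $j$ pays $p_{ij}s_{ij}$ in request $i$ and spends $S_j=\sum_ip_{ij}s_{ij}$.

A request with $n$ candidates and $1\le K<n$ slots has \emph{format} $(n,K)$. Its allocations lie in $\cC=\{p\in[0,1]^n:\sum_jp_j=K\}$. Write $\cD=\R^n\setminus\R\one$ for the score vectors that are not fully tied, $\bar s$ for the mean of $s$, and $\std(s)=\|s-\bar s\one\|_2/\sqrt n$.

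\subsection{Background: fixed temperatures}

The Fermi--Dirac allocation at temperature $T$ is
\[
p_j=\sigma\bigl((s_j-c)/T\bigr),\qquad\sigma(z)=1/(1+e^{-z}),
\]
with the threshold $c$ chosen so that $\sum_jp_j=K$. It maximizes $s^\top p+TH(p)$ over $\cC$, where $H$ is the sum of the binary entropies of the coordinates. Its Jacobian in $s$ is $L/T$, where
\[
L=\mathrm{diag}(a)-\frac{aa^\top}{\one^\top a},\qquad a_j=p_j(1-p_j),\qquad y^\top Ly=\min_t\sum_ja_j(y_j-t)^2 .
\]
Let request $i$ have format $(n_i,K_i)$, and let $b^\star$ be the equilibrium bids under hard top-$K$ allocation. At fixed temperatures, the smoothed market has unique equilibrium bids $b$, and by~\cite[Section~4]{xie},
\begin{equation}\label{eq:bias}
\sum_jB_j\Bigl(\frac{b_j-b^\star_j}{\cp_j}\Bigr)^2\le4\sum_iT_iK_i\Bigl(1+\log\frac{n_i}{K_i}\Bigr).
\end{equation}

\subsection{Standardized rules}

\begin{definition}[Standardized rule]\label{def:rule}
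A \emph{standardized rule} is a locally Lipschitz map $p:\cD\to\cC$ such that
\begin{enumerate}
\item[(R1)] $p(\kappa s+\mu\one)=p(s)$ for all $\kappa>0$ and $\mu\in\R$;
\item[(R2)] $(s_j-s_k)(p_j(s)-p_k(s))\ge0$ for all $s,j,k$, and $p_1(e_1)>K/n$.
\end{enumerate}
It is \emph{bid-maximizing} if $s^\top p(s)\ge s^\top p(s')$ for all $s,s'\in\cD$. It \emph{has a potential} if it is the gradient of a function on $\cD$.
\end{definition}

A \emph{spread} is a locally Lipschitz $\tau:\cD\to(0,\infty)$ with $\tau(\kappa s+\mu\one)=\kappa\tau(s)$. Examples are the standard deviation, the range, and the mean absolute deviation. The Fermi--Dirac allocation at temperature $\alpha\tau(s)$ is a standardized rule; for $\tau=\std$ we call it the \emph{$\alpha$-rule}. When $n=2$, a standardized rule sees only which score is larger and smooths nothing. We therefore assume $n\ge3$ until Section~\ref{sec:repair}.

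\begin{definition}[Approximate equilibrium]\label{def:eq}
Allocate each request by $p$, allowing any point of $Q=\mathrm{conv}\,p(\cD)$ at a full tie. The bids and allocations form an \emph{$\epsilon$-equilibrium} if for every $j$,
\[
S_j\le e^{\epsilon}B_j,\qquad\text{and}\qquad S_j\ge e^{-\epsilon}B_j\ \text{ unless }b_j=\cp_j .
\]
An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

Equilibria always exist (Appendix~\ref{app:exist}). Our constructions use \emph{fixed bidders}: campaigns with one request, cap $1$, and a budget so large that they bid $1$ in every $\epsilon$-equilibrium for the $\epsilon$ at hand. A constant in a score vector belongs to a fixed bidder.

A standardized rule is differentiable almost everywhere. We write $J(s)$ for its Jacobian where it exists.

\begin{lemma}[Jacobians]\label{lem:jac}
For every standardized rule:
\begin{enumerate}
\item[(a)] $J\one=J^\top\one=0$ and $J(s)s=0$;
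\item[(b)] $\tr J(s)>0$ for some $s$;
\item[(c)] if $p$ is not bid-maximizing, then $\xi^\top J(s)\xi<0$ for some $s$ and $\xi$;
\item[(d)] $p$ has a potential $\iff$ $J$ is symmetric a.e.\ $\iff$ $J(s)^\top s=0$ a.e.
\end{enumerate}
\end{lemma}

\begin{lemma}[Spread temperatures have no potential]\label{lem:nopot}
For every spread $\tau$ and all sufficiently small $\alpha$, the Fermi--Dirac rule at temperature $\alpha\tau$ has no potential. For $\tau=\std$ this holds for every $\alpha>0$.
\end{lemma}
Both are proved in Appendix~\ref{app:model}.

\section{Uniqueness and Hardness for Standardized Rules}\label{sec:hard}

\begin{theorem}[Classification]\label{thm:main}
Fix a format $(n,K)$ with $n\ge3$ and a standardized rule $p$, and consider markets in which every request has this format and rule.
\begin{enumerate}
\item[(i)] If $p$ is bid-maximizing, every market has unique equilibrium bids, and they minimize a strictly convex function.
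\item[(ii)] Otherwise there are markets with $M$ campaigns and $2^{\Omega(M)}$ equilibrium bid vectors.
\item[(iii)] If $p$ has no potential, there is a constant $\epsilon>0$ for which finding an $\epsilon$-equilibrium is PPAD-hard. This holds even if each campaign enters a bounded number of requests and all rates, caps, and budgets come from a fixed finite set of rationals.
\end{enumerate}
The constants depend only on $p$.
\end{theorem}

The solver of~\cite{xie} also bounds its temperatures from below, which makes the allocation continuous at full ties. This does not help.

\begin{corollary}[PPAD-completeness]\label{cor:complete}
Fix rationals $\alpha,T_{\min}>0$ and a format with $n\ge3$, and use the Fermi--Dirac allocation at temperature $\max\{\alpha\std(s),T_{\min}\}$. Markets can have exponentially many equilibria, and for some constant $\epsilon>0$ finding an $\epsilon$-equilibrium is PPAD-complete.
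\end{corollary}

The proofs are in Appendix~\ref{app:hard}. The rest of this section gives their three ingredients.

\subsection{Nearly tied markets are networks}

When bids vary in a narrow range and scores are close together, the price of a win is almost constant. By (R1), however, the allocation responds to differences in the scores however small they are. Only this response survives in the limit.

\begin{definition}[Network]\label{def:network}
A \emph{network} has finitely many variables $y_j\in[-R_j,R_j]$ and finitely many requests. We call $R_j>0$ the \emph{radius} of $y_j$. Request $i$ has a weight $w_i>0$, an offset $o_i\in\R^n$, and $n$ seats. Each seat is empty or holds a variable, and no variable is seated twice in a request. The vector $y^i\in\R^n$ lists the seated values, with $0$ for an empty seat, and we require $o_i+y^i\in\cD$ throughout the box. The \emph{force} on variable $j$ is
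\[
F_j(y)=\sum_{i\ni j}w_i\bigl[p_j(o_i+y^i)-p_j(o_i)\bigr],
\]
where $p_j$ is the coordinate of $j$'s seat. Variable $j$ is \emph{$\eta$-balanced} for $F$ at $y$ if
\[
y_j>-R_j\ \Rightarrow\ F_j(y)\le\eta,\qquad\quad y_j<R_j\ \Rightarrow\ F_j(y)\ge-\eta .
\]
It is \emph{balanced} if this holds with $\eta=0$.
\end{definition}

\begin{lemma}[Markets simulate networks]\label{lem:sim}
Given a network, a vector $q$, and $\eta\in(0,1)$, there are $\delta,\epsilon>0$ and a market with rational data, made of fixed bidders and one campaign per variable, with the following property. In every $\epsilon$-equilibrium, all variables are $\eta$-balanced for $F+q$ at the projection $\hat y$ of $(\delta^{-1}\log b_j)_j$ onto the box.
\end{lemma}

Caps enforce the upper ends of the box. The lower ends are enforced by extra requests, in which a campaign's spend drops sharply if it bids too little.

\subsection{Networks realize every matrix}

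\begin{definition}[Realizable matrix]\label{def:real}
A $d\times d$ matrix $A$ is \emph{realizable} if for all $R,\eta>0$ there is a network with $d$ \emph{terminal} variables $y$ of radius $R$, and any number of \emph{internal} variables, such that the terminal forces are within $\eta$ of $Ay$ in every coordinate whenever all internal variables are balanced.
\end{definition}

\begin{theorem}[Universality]\label{thm:univ}
For every standardized rule, all symmetric positive semidefinite matrices are realizable. If the rule is not bid-maximizing, all symmetric matrices are. If it has no potential, all square matrices are.
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:univ}. Each Jacobian is realizable. Averaging one of positive trace over permutations leads to a link $(y_1-y_2)^2$. Strong links merge the seats of a request into three groups. Invariance forces the merged Jacobian to have rank one, and from it we build the form $(y_1+y_2-2y_3)^2$. Penalties of this form impose arbitrary linear relations, so $E^\top JE$ is realizable for every matrix $E$. One negative direction of a Jacobian then yields all symmetric matrices, and one asymmetric entry yields the rest.
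\end{proof}

\subsection{Circuits}

An instance of \textsc{Pure-Circuit} is a set of nodes and gates, in which the nodes of each gate are distinct and each node is the output of exactly one gate. A solution labels the nodes by $0$, $1$, or $\bot$ subject to the following conditions.
\begin{itemize}
\item \textsc{Not} and \textsc{Nor} have one and two inputs, respectively. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
\item \textsc{Purify} has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{itemize}
Finding a solution is PPAD-complete, even if the graph joining each gate's inputs to its outputs has total degree at most $3$ and out-degree at most $2$~\cite[Corollary~2.3]{pure}. Each gate can be enforced by balance for an affine force, so Theorem~\ref{thm:univ} and Lemma~\ref{lem:sim} turn a circuit into a market.

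\section{Lower Temperatures Are Harder}\label{sec:cold}

Theorem~\ref{thm:main} uses nearly tied scores and an accuracy that depends on the rule. In view of \eqref{eq:bias}, one might expect the difficulty to fade as $\alpha\to0$. For individual campaigns the opposite happens. Throughout this section every request has format $(3,1)$ and uses the $\alpha$-rule.

\subsection{Three candidates}

For sorted scores $s_{(1)}\ge s_{(2)}\ge s_{(3)}$, not all equal, define
\[
\rho=\frac{s_{(1)}-s_{(2)}}{s_{(1)}-s_{(3)}},\qquad
f_2(\rho)=\frac{\rho}{\sqrt{1-\rho+\rho^2}},\qquad
f_3(\rho)=\frac{2-\rho}{\sqrt{1-\rho+\rho^2}},\qquad
\lambda=\frac{3}{2\sqrt2\,\alpha}.
\]

\begin{lemma}[Allocations of the losers]\label{lem:three}
For $k=2,3$, the candidate in place $k$ receives
\[
\tfrac14e^{-\lambda f_k(\rho)}\le p_{(k)}\le2e^{-\lambda f_k(\rho)}.
\]
On $[0,1]$, $f_2$ increases strictly from $0$ to $1$, and $f_3$ decreases strictly from $2$ to $1$.
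\end{lemma}

Lowering the last score decreases $\rho$ and helps the second candidate. Lowering the second score increases $\rho$ and helps the last. The market \eqref{eq:toy} uses one request for each effect.

\begin{proposition}[Two distant equilibria]\label{prop:toy}
For every $\alpha\le0.01$ there are budgets for which both $(1,1,1)$ and $(1,\,0.9,\,e^{-0.03/\alpha})$ are equilibrium bids of the market \eqref{eq:toy}.
\end{proposition}
The proofs are in Appendix~\ref{app:three}.

\subsection{The approximation threshold}

\begin{theorem}[Tight inapproximability]\label{thm:cold}
There are absolute constants $\gamma,\alpha_0>0$ such that for every $\alpha\le\alpha_0$ both of the following are PPAD-hard:
\begin{enumerate}
\item[(i)] finding a $(\gamma/\alpha)$-equilibrium;
\item[(ii)] finding a vector that is within a factor $e^{\gamma/\alpha}$, in every coordinate, of some equilibrium bid vector.
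\end{enumerate}
This holds even if each campaign enters at most five requests. With $3$ in place of $\gamma$, and for every $\alpha\le\frac12$, both tasks are solved by $\underline b_j=\min\{\cp_j,\,B_j/\sum_ir_{ij}\}$.
\end{theorem}

The reduction uses \emph{threshold nodes}. A node $w$ has one or two other nodes as inputs and a threshold $\theta_w\in[0.02,0.08]$, and it is an input of at most four nodes. It is represented by two campaigns $w$ and $w'$, with caps $1$ and budgets
\[
B_w=1,\qquad B_{w'}=e^{-\lambda(0.05+f_3(3/4))}.
\]
It contributes one \emph{inverter} request for each input $v$ and one \emph{relay} request, with scores
\begin{equation}\label{eq:gate}
e^{-0.05\lambda}\Bigl(\frac{401\,b_v}{1-\theta_w},\ 101,\ b_{w'}\Bigr)
\qquad\text{and}\qquad
e^{\lambda f_2(1/3)}\bigl(4,\ 3b_w,\ b_{w'}\bigr),
\end{equation}
respectively. The inverter turns a small change in $b_v$ into an exponential change in $b_{w'}$, but it needs $w'$ to have an exponentially small budget. In the relay, $w'$ comes last and steers the much larger campaign $w$ at almost no cost. This restores the budget scale, so nodes can be connected in cycles. Write $y_j=1-b_j$.

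\begin{lemma}[Threshold gate]\label{lem:gate}
There are absolute constants $\gamma,\alpha_0>0$ such that, for $\alpha\le\alpha_0$, every node $w$ satisfies the following in every $(\gamma/\alpha)$-equilibrium.
\begin{enumerate}
\item[(a)] If all inputs $v$ have $y_v\ge\theta_w+0.01$, then $b_{w'}=1$ and $y_w<0.01$.
\item[(b)] If some input $v$ has $y_v\le\theta_w-0.01$, then $b_{w'}\le e^{-3\gamma/\alpha}$ and $y_w>0.1$.
\end{enumerate}
\end{lemma}
The lemma and the theorem are proved in Appendices~\ref{app:gate} and~\ref{app:coldthm}.

\section{Keeping the Anchor Well Defined}\label{sec:repair}

In this section requests may have different formats $(n_i,K_i)$.

\subsection{A condition for local uniqueness}

\begin{proposition}[Uniqueness for dispersed scores]\label{prop:local}
Under the $\alpha$-rule, let $\mathcal U$ be a convex set of bid vectors on which no request is fully tied and
\begin{equation}\label{eq:local}
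\frac\alpha8\sum_i\frac{s_{ij}^2}{\std(s_i)}<B_j\qquad\text{for every }j .
\end{equation}
Then $\mathcal U$ contains at most one equilibrium bid vector.
\end{proposition}
The proof is in Appendix~\ref{app:local}. If each standard deviation is comparable to the scores, \eqref{eq:local} asks that every campaign can afford a fraction of order $\alpha$ of its eligible traffic. The markets of Section~\ref{sec:hard} escape the condition through small standard deviations, and those of Section~\ref{sec:cold} through small budgets.

\subsection{A temperature proportional to the threshold}

To be free of units, a rule needs invariance under rescaling but not under shifts. Setting $T_i=\alpha c_i$ gives
\begin{equation}\label{eq:thr}
p_{ij}=\sigma\Bigl(\frac{s_{ij}/c_i-1}{\alpha}\Bigr),\qquad\sum_jp_{ij}=K_i .
\end{equation}
Each request still needs only one monotone scalar root.

\begin{theorem}[Contraction]\label{thm:repair}
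Suppose $K_i<n_i\le\frac12K_ie^{1/(2\alpha)}$ for all $i$. Then \eqref{eq:thr} has a unique solution $c_i>0$, and every market has unique equilibrium bids $b^\circ$. Moreover:
\begin{enumerate}
\item[(i)] For $0<\omega\le\alpha/(1+\alpha)$, the update $b_j\leftarrow\min\{b_j(B_j/S_j)^\omega,\cp_j\}$ is a $(1-\omega)$-contraction in the maximum norm of the log-bids.
\item[(ii)] Every $\epsilon$-equilibrium satisfies $|\log(b_j/b_j^\circ)|\le\epsilon$ for every $j$.
\item[(iii)] $\sum_jB_j\bigl((b^\circ_j-b^\star_j)/\cp_j\bigr)^2\le16\,\alpha\,\bigl(1+\max_i\log(n_i/K_i)\bigr)\sum_jB_j$.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:repair}, is the standard argument from monotonicity and discounting~\cite{blackwell}; the rule is payment-monotone in the sense of~\cite{ak}. The update in (i) is that of~\cite{xie} without momentum or ratio clipping, and their step $0.42\alpha$ is admissible.

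\section{Discussion}\label{sec:discussion}

\paragraph{Limitations.} Our results are worst-case, and we ran no experiments. They do not suggest that the anchors reported in~\cite{xie} are wrong. Every self-consistent equilibrium obeys \eqref{eq:bias} at its own temperatures, so at low temperature large discrepancies in $b_j/\cp_j$ are confined to a small share of the total budget. The constants in Theorem~\ref{thm:main} come from limiting arguments and are not explicit. Section~\ref{sec:cold} relies on win probabilities that are exponentially small in $1/\alpha$, and its examples do not survive the clamping of logits at $\pm50$ in the implementation of~\cite{xie}. Theorem~\ref{thm:main} does apply to the clamped rule (Remark~\ref{rem:other}).

\paragraph{Open theoretical questions.} (i)~\emph{Nonconvex potentials:} a rule that has a potential but is not bid-maximizing admits multiple equilibria, and we do not determine its complexity. (ii)~\emph{The exponent:} Theorem~\ref{thm:cold} leaves open the best constant $\gamma$ and its analogue for larger formats. (iii)~\emph{Bounded instances:} how far apart can two anchors be under the $\alpha$-rule when all rates, caps, and budgets lie in a fixed range?

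\section{Conclusion}\label{sec:conclusion}

Tying the temperature to the spread of the scores changes the equilibrium problem itself. It brings back the multiplicity and the PPAD-hardness that first-price payments remove, and in the worst case it leaves individual anchors uncertain by a factor exponential in $1/\alpha$. Among standardized rules, only the bid-maximizing ones define an anchor in every market. Tying the temperature to the clearing threshold keeps the smoothing scale-free and the anchor unique.

\appendix

\section{Deferred Proofs for Section~\ref{sec:model}}\label{app:model}

\subsection{Existence}\label{app:exist}
Let $\underline b_j=\min\{\cp_j,B_j/\sum_ir_{ij}\}$, and let $\Psi_j(b)$ be $b_j+B_j-S_j$ clipped to $[\underline b_j,\cp_j]$. Send a pair of bids and allocations in $Q$ to the new bids $\Psi$, together with the set of allocations permitted at the old bids. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There $S_j\ge B_j$ unless $b_j=\cp_j$, and $S_j\le B_j$ unless $b_j=\underline b_j$. At $b_j=\underline b_j$ we have $S_j\le B_j$ in any case. The fixed point is therefore an equilibrium.

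\subsection{Proof of Lemma~\ref{lem:jac}}
\textbf{(a)} Differentiate (R1) and the identity $\one^\top p=K$.

\textbf{(b)} Let $G$ be a standard Gaussian vector in $\R^n$. By (R1) and compactness, $\|J(s)\|\le C/\std(s)$, which is integrable against the Gaussian because $n\ge3$. Almost every line parallel to an axis lies in $\cD$, and $p$ is bounded and locally Lipschitz on it. Gaussian integration by parts gives
\[
\mathbb E\tr J(G)=\mathbb E\,G^\top p(G)=\frac1n\,\mathbb E\sum_{j<k}(G_j-G_k)\bigl(p_j(G)-p_k(G)\bigr),
\]
where the second equality uses $\one^\top p=K$ and $\mathbb E\,G=0$. By (R2) the last sum is nonnegative everywhere and positive near $e_1$.

\textbf{(c)} Suppose $\xi^\top J\xi\ge0$ always. For almost every pair $s,s'$, the segment between them lies in $\cD$ and $p$ is differentiable at almost all of its points. Integrating along it gives $(s-s')^\top(p(s)-p(s'))\ge0$. By continuity this holds for all pairs in $\cD$. Replace $s$ by $\kappa s$, divide by $\kappa$, and let $\kappa\to\infty$. We get $s^\top p(s)\ge s^\top p(s')$.

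\textbf{(d)} If $p$ is a gradient, then $J$ is symmetric a.e., because weak derivatives commute. Symmetry and (a) give $J^\top s=0$. Finally, if $J^\top s=0$ a.e., the locally Lipschitz function $s^\top p(s)$ has gradient $p+J^\top s=p$ a.e. As $p$ is continuous, it is the gradient everywhere on $\cD$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:nopot}}
The function $s'\mapsto s^\top p(s')+\alpha\tau(s)H(p(s'))$ is maximized at $s'=s$. Its first-order condition is the Gibbs relation of thermodynamics,
\[
J(s)^\top s=-\alpha\tau(s)\,\nabla(H\circ p)(s).
\]
If $p$ has a potential, Lemma~\ref{lem:jac}(d) and the connectedness of $\cD$ make $H\circ p$ constant. As $\alpha\to0$, however, $H(p(s))\to0$ if the scores are distinct, and $H(p(s))\to2\log2$ if the only tie is between places $K$ and $K+1$. This proves the first claim.

The $\alpha$-rule is smooth, and the chain rule gives
\begin{equation}\label{eq:J}
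J=\frac1T\,L\,(I-sg^\top),\qquad g=\nabla\log\std(s)=\frac{s-\bar s\one}{n\std(s)^2}.
\end{equation}
A potential would force $J^\top s=0$, that is, $Ls=(s^\top Ls)g$, at every $s$. Equivalently, $a_j(s_j-m)=\kappa(s_j-\bar s)$ for all $j$, where $m=a^\top s/\one^\top a$ and $\kappa$ is a scalar. Take $s$ with mean zero and some zero coordinate. Then $m=0$, so all nonzero coordinates have $a_j=\kappa$ and are therefore equidistant from the threshold $c$. For $n\ge4$ this fails at $s=(3,-1,-2,0,\dots,0)$. For $n=3$ and $s=(1,-1,0)$ it gives $c=0$ and hence $K=3/2$, which is impossible. \hfill$\square$

\begin{remark}\label{rem:other}
The first paragraph uses only that $p$ maximizes a smoothly regularized revenue over a fixed set, and that the regularizer takes two different values on the range of $p$. It therefore also covers the softmax for $K=1$ and the Euclidean projection onto $\cC$. It covers logits clamped at $\pm50$ as well, since clamping restricts $\cC$ to $[\sigma(-50),\sigma(50)]^n$. For instance, with clamping, format $(3,1)$, and temperature $0.01\std(s)$, the entropy is below $0.1$ at $s=(1,0,0)$ and above $1$ at $s=(1,1,0)$.
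\end{remark}

\section{Deferred Proofs for Section~\ref{sec:hard}}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\paragraph{Construction.} Let $p^\pm=p_1(\pm e_1)$. By (R2), $p^+>K/n\ge p^-$. Fix $W$ such that
\[
W(p^+-p^-)\ge\sum_{i\ni j}w_i+|q_j|+2\qquad\text{for all }j.
\]
We then choose, in this order, a small $h\in(0,1)$, a large integer $m$, a small $\zeta\in(0,1)$, and a small $\delta\in(0,1)$.

Write $b_j=e^{\delta y_j}$ and set $\cp_j=e^{\delta R_j}$. Network request $i$ becomes a market request with rates $w_ie^{\delta o_{ik}}$, $k=1,\dots,n$, and fixed bidders in its empty seats. Each campaign $j$ also takes the first seat of $m$ \emph{floor requests}, with scores
\[
\frac Wm\bigl(e^{\delta(y_j-t_\ell)},\,e^{\delta\zeta},\,1,\dots,1\bigr),\qquad t_\ell=-R_j-\frac{(\ell-\frac12)h}{m},\quad\ell=1,\dots,m.
\]
These are never fully tied. The budget is
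\[
B_j=Wp^++\sum_{i\ni j}w_ip_j(o_i)-q_j\ \ge\ Wp^-+\sum_{i\ni j}w_i+2 .
\]

\paragraph{Floor requests.} By (R1), the $\ell$-th floor request allocates $p(X,Z,0,\dots,0)$, where $X=(e^{\delta(y_j-t_\ell)}-1)/\delta$ and $Z=(e^{\delta\zeta}-1)/\delta\in(0,2\zeta]$. If $|y_j-t_\ell|\ge h/(2m)$, then $|X|\ge h/(4m)$. For small $\zeta$, campaign $j$ then receives within $1/m$ of $p^+$ or $p^-$, according to the sign of $y_j-t_\ell$. At most one index has $|y_j-t_\ell|<h/(2m)$. So $j$'s average allocation over its floor requests is
\begin{itemize}
\item at most $p^++2/m$ for every $y_j$;
\item at least $p^+-1/m$ if $y_j\ge-R_j$;
\item at most $p^-+1/m$ if $y_j\le-R_j-h$.
\end{itemize}

\paragraph{Spend.} For small $h$, we have $o_i+y^i\in\cD$ on the box enlarged by $h$. By (R1), request $i$ allocates $p((e^{\delta(o_i+y^i)}-\one)/\delta)$, with the exponential taken coordinatewise. As $\delta\to0$ this tends to $p(o_i+y^i)$ uniformly on the enlarged box, and for small $h$ that is uniformly close to $p(o_i+\hat y^i)$. Campaign $j$'s scores are at most $1+O(\delta)$ times the weights $w_i$ and $W/m$ for all bids up to the cap, and at least $1-O(\delta)$ times them on the enlarged box. With the parameters chosen in the stated order, we obtain:
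\begin{enumerate}
\item[(A)] If $y_j\le-R_j-h$, then $S_j\le B_j-1$, whatever the allocations in the network requests.
\item[(B)] If $y_k\ge-R_k-h$ for all $k$, then $S_j-B_j\le F_j(\hat y)+q_j+\eta/2$. If also $y_j\ge-R_j$, then $S_j-B_j\ge F_j(\hat y)+q_j-\eta/2$.
\end{enumerate}
The estimates can be made to hold with slack. They then survive small changes in rates and budgets and small increases in caps, so we can make all data rational.

\paragraph{Balance.} Choose $\epsilon$ with $(e^\epsilon-1)B_j\le\eta/2$ for every variable $j$. In an $\epsilon$-equilibrium, (A) excludes $y_j\le-R_j-h$, so (B) applies. If $\hat y_j>-R_j$, then $S_j\le e^\epsilon B_j$ gives $F_j(\hat y)+q_j\le\eta$. If $\hat y_j<R_j$, then $j$ is below its cap, and $S_j\ge e^{-\epsilon}B_j$ gives $F_j(\hat y)+q_j\ge-\eta$. \hfill$\square$

\medskip
All parameters above depend only on $\eta$, on $\max_j|q_j|$, on the largest number of requests containing a variable, and on the set of request types. A type consists of a weight, an offset, and the radii of the seated variables.

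\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

We identify a quadratic form with its symmetric matrix. The radius of a terminal can always be decreased without harming a realization.

\paragraph{Step 1 (closure).} Realizable matrices are closed under positive scaling, by scaling the weights. They are closed under sums, by sharing terminals and keeping internal variables disjoint. They are closed under limits, directly from the definition. We may also permute terminals, add an unused terminal, or delete a terminal by emptying its seats. Every Jacobian $J(z)$ is realizable: a request with weight $1/\theta$ and offset $z/\theta$ has force $(p(z+\theta y)-p(z))/\theta$, which tends to $J(z)y$ uniformly on a box as $\theta\to0$.

\paragraph{Step 2 (elimination).} Suppose $A=\left(\begin{smallmatrix}A_0&u\\v^\top&d\end{smallmatrix}\right)$ is realizable on terminals $(y,m)$, with $m$ a scalar and $d>0$. Then so is $A_0-uv^\top/d$.

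Indeed, choose $R'\ge R$ so that $m^*=-v^\top y/d$ lies in $[-R',R']$ whenever $\|y\|_\infty\le R$. Realize $A$ with radius $R'$ and error $\eta'$, restrict $y$ to radius $R$, and declare $m$ internal. The force on $m$ is within $\eta'$ of $d(m-m^*)$. If $m>m^*$, balance makes this force nonpositive, so $m-m^*\le\eta'/d$. The case $m<m^*$ is symmetric. Hence the forces on $y$ are $A_0y+um^*+O(\eta')$.

\paragraph{Step 3 (substitution).} For vectors $\mu,\nu$, let $N=\binom{\mu}{-1}\binom{\nu}{-1}^{\!\top}$. If $N$ and $A$ are realizable on $(y,m)$, with $d$ now arbitrary, then so is $[I\ \ \mu]\,A\,[I\ \ \nu]^\top$. To see this, apply Step~2 to $A+tN$ and let $t\to\infty$:
\[
A_0+t\mu\nu^\top-\frac{(u-t\mu)(v-t\nu)^\top}{d+t}\ \longrightarrow\ A_0+u\nu^\top+\mu v^\top+d\,\mu\nu^\top .
\]
In particular, if the form $(m-\nu^\top y)^2$ is realizable, we may substitute $m=\nu^\top y$ in any realizable matrix.

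\paragraph{Step 4 (links).} Take a Jacobian $J$ with $\tr J>0$. Its row sums vanish, so its average over all permutations of the terminals is $\frac{\tr J}{n-1}(I-\one\one^\top/n)$. Thus $\sum_j(y_j-\bar y)^2$ is realizable. Eliminating a variable gives the same form in one variable fewer. So the \emph{link} $(y_1-y_2)^2$ is realizable, and deleting $y_2$ gives $y_1^2$.

\paragraph{Step 5 (a rank-one element).} Define the $n\times3$ matrix $E$ by $Et=(t_1,t_2,t_3,\dots,t_3)$, and let $\hat p(t)=E^\top p(Et)$. This map is locally Lipschitz on the connected set $\R^3\setminus\R\one$. It is not constant, because $\hat p_1(\pm e_1)=p^\pm$. So at some $t$ with distinct coordinates it has a Jacobian $\hat J\ne0$. As in Lemma~\ref{lem:jac}(a), $\hat J\one=\hat Jt=\hat J^\top\one=0$. After relabeling so that the median coordinate of $t$ comes last,
\begin{equation}\label{eq:rankone}
\hat J=uv^\top,\qquad v=(\nu,1-\nu,-1),\quad0<\nu<1,\qquad u\ne0,\quad\one^\top u=0 .
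\end{equation}

We show that $\hat J$ is realizable, using the original labels. Take terminals $y\in\R^3$ of radius $R$ and internal variables $m\in\R^n$ of radius $R+1$. Seat $m$ in one request with force $\Phi(m)=(p(Et+\theta m)-p(Et))/\theta$. Fix $\theta$ so small that $E^\top\Phi(Ey)$ is within $\eta/2$ of $\hat Jy$. Add a realization, with error $\eta'\le1$, of the sum of links $k\|m-Ey\|_2^2$.

The map $\Phi$ is bounded and Lipschitz on the box. For large $k$, a coordinate of $m$ at an end of its range is not balanced, since its link force has size at least $k$. So at balance the forces on $m$ vanish, which gives $k(m-Ey)=-\Phi(m)+O(\eta')$ and $m=Ey+O(1/k)$. The terminal forces are then
\[
-kE^\top(m-Ey)+O(\eta')=E^\top\Phi(Ey)+O(\eta'+1/k).
\]
This is within $\eta$ of $\hat Jy$ for large $k$ and small $\eta'$.

\paragraph{Step 6 (midpoints).} We claim that $(y_1+y_2-2y_3)^2$ is realizable.

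Suppose first that $u_kv_k<0$ for some $k$ in \eqref{eq:rankone}. Identify the other two terminals, by Step~3 with a link. Both $u$ and $v$ sum to zero, so the result is $u_kv_k$ times a link. Negative links are therefore realizable, and the claim follows from
\[
(y_1+y_2-2y_3)^2=2(y_1-y_3)^2+2(y_2-y_3)^2-(y_1-y_2)^2 .
\]

Otherwise $u$ is a positive multiple of $(\mu,1-\mu,-1)$ for some $\mu\in[0,1]$. Write $N[\mu',\nu']$ for the outer product of $(\mu',1-\mu',-1)$ with $(\nu',1-\nu',-1)$, so that $N[\mu,\nu]$ is realizable. Let $\Theta$ be the set of $\nu'\in[0,1]$ for which $N[\mu',\nu']$ is realizable with some $\mu'\in[0,1]$. It is closed, by compactness and Step~1. It contains $0$ and $1$, by Step~4.

Suppose $N[\mu_1,\nu_1]$ and $N[\mu_2,\nu_2]$ are realizable. Place $N[\mu,\nu]$ on $(m_1,m_2,y_3)$, and remove each $m_k$ by Step~3, using $N[\mu_k,\nu_k]$ on $(y_1,y_2,m_k)$. The result is
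\[
N\bigl[\mu\mu_1+(1-\mu)\mu_2,\ \nu\nu_1+(1-\nu)\nu_2\bigr].
\]
So $\Theta$ has a point strictly between any two of its points, and therefore $\Theta=[0,1]$. In particular some $N[\mu',\frac12]$ is realizable. Averaging it with the copy that swaps $y_1$ and $y_2$ gives $N[\frac12,\frac12]$, which proves the claim.

\paragraph{Step 7 (linear relations).} Let $\Lambda$ be the set of linear forms $\ell$ on $\R^d$ for which $(m-\ell(y))^2$ is realizable. It is closed, and by Step~4 it contains $0$ and the coordinates. Let $\ell_1,\ell_2\in\Lambda$. Substituting $m_k=\ell_k(y)$ in $(m_1+m_2-2m)^2$ and in $(m+m_2-2m_1)^2$ shows that $(\ell_1+\ell_2)/2$ and $2\ell_1-\ell_2$ lie in $\Lambda$. Thus $\Lambda$ is closed under halving, doubling, negation, and addition. It contains all forms with dyadic coefficients, and hence all linear forms. By Step~3, $E^\top AE$ is realizable for every realizable $A$ and every real matrix $E$.

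\paragraph{Step 8 (all matrices).} From $y_1^2$ we obtain every square $\ell(y)^2$, and so every positive semidefinite form. If $p$ is not bid-maximizing, Lemma~\ref{lem:jac}(c) with $E=\xi$ gives $-y_1^2$, and so every symmetric matrix.

Suppose $p$ has no potential. Then it is not bid-maximizing, since bid-maximizing rules have a potential (see the proof of part~(i) below). By Lemma~\ref{lem:jac}(d), some Jacobian has an asymmetric $2\times2$ principal submatrix. Subtracting its symmetric part, scaling, and swapping the terminals gives $\pm(e_1e_2^\top-e_2e_1^\top)$. These and the symmetric matrices generate all square matrices. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).} This is the argument of~\cite[Theorem~2 and Lemma~1]{ak}. The function $V(s)=\max_{q\in Q}s^\top q$ is convex, and $p$ is a continuous selection of its subgradients on the open set $\cD$. Hence $p=\nabla V$ on $\cD$. At a full tie, $\partial V=Q$. The equilibrium conditions are therefore the optimality conditions for minimizing $\sum_iV(s_i)-\sum_jB_j\log b_j$ over $0<b_j\le\cp_j$. This function is strictly convex.

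\paragraph{Approximate balance.} In a fixed network, the points at which all internal variables are $\eta$-balanced form a compact set. As $\eta\to0$ these sets decrease to the set where they are balanced. So a realization with error $\eta_0$ has error at most $2\eta_0$ at all such points, once $\eta$ is small enough.

\paragraph{Part (ii).} The $1\times1$ matrix $(-1)$ is realizable. So there are a network with a terminal $y_1$ of radius $1$ and an $\eta\in(0,\frac14]$ such that $|F_1+y_1|\le\frac14$ whenever the internal variables are $\eta$-balanced. Build the market of Lemma~\ref{lem:sim} with $q=0$.

Let each $y_j$ range from $-R_j-h$ up to its cap, with the further restriction $y_1\ge\frac12$ or $y_1\le-\frac12$. On either box the map $y_j\mapsto y_j+B_j-S_j$, clipped to the box, is continuous and has a fixed point. There $S_j\le B_j$ unless $y_j$ is at its lower end, and $S_j\ge B_j$ unless it is at its upper end. By (A), no $y_j$ equals $-R_j-h$. So the internal campaigns satisfy the equilibrium conditions, and by (B) their variables are $\eta$-balanced at $\hat y$.

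In the first box, (B) gives $S_1-B_1\le-\frac12+\frac14+\frac18<0$, so campaign~1 is at its cap. In the second, $y_1=-\frac12$ would give $S_1-B_1\ge\frac18$, which is impossible at an upper end. So $y_1$ is interior and $S_1=B_1$. Both fixed points are equilibria, and their bids differ. Disjoint copies of this market give $2^{\Omega(M)}$ equilibria.

\paragraph{Part (iii).} Given a \textsc{Pure-Circuit} instance of total degree at most $3$, take a terminal of radius $1$ for each node. Define $A$ and $q$ by
\[
(Ay+q)_w=\begin{cases}
y_u&\text{if $w$ is the output of \textsc{Not}$(u)$},\\
y_u+y_v+1&\text{if $w$ is the output of \textsc{Nor}$(u,v)$},\\
-y_u\pm\frac12&\text{for the two outputs $w$ of \textsc{Purify}$(u)$}.
\end{cases}
\]
Then $A$ is a sum of terms $\pm e_we_u^\top$, and each node occurs in at most three. By Theorem~\ref{thm:univ}, there are two fixed networks and an $\eta\in(0,0.1]$ that realize $\pm e_1e_2^\top$ with error $0.1$ whenever their internal variables are $\eta$-balanced. Use one copy for each term and apply Lemma~\ref{lem:sim}. The degrees are bounded and the request types form a fixed finite set. So $\epsilon$ is a constant, the market has linear size, and its data come from a fixed finite set.

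In an $\epsilon$-equilibrium, every terminal is $0.4$-balanced for $Ay+q$ at $\hat y$. Thus $(A\hat y+q)_w>0.4$ forces $\hat y_w=-1$, and $(A\hat y+q)_w<-0.4$ forces $\hat y_w=1$. By comparing each bid with two rational constants, label the nodes so that
\[
\hat y_w=1\ \Rightarrow\ \text{label }1\ \Rightarrow\ \hat y_w>0.95,\qquad
\hat y_w=-1\ \Rightarrow\ \text{label }0\ \Rightarrow\ \hat y_w<-0.95 .
\]
The force on a \textsc{Not} or \textsc{Nor} output is below $-0.9$ if all inputs are $0$, and above $0.95$ if some input is $1$. For \textsc{Purify}, a pure input gives both output forces the required sign and size above $0.45$. For any input, one of the two has size at least $\frac12$. The labels therefore solve the instance. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:complete}}

By Lemma~\ref{lem:nopot}, parts (ii) and (iii) apply to the $\alpha$-rule. Estimates (A) and (B) use the rule only on floor requests and on the enlarged box, where $\std(s_i)$ is at least a positive constant. Multiplying all caps and budgets by a large constant makes $T_{\min}$ inactive there. So multiplicity and hardness carry over.

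For membership, the map $\Psi$ of Appendix~\ref{app:exist} is now single-valued. Its Lipschitz constant has polynomial bit length, and bisection on the thresholds evaluates it to any number of bits in polynomial time. Finding $b$ with $\|\Psi(b)-b\|_\infty\le\epsilon'$ is then in PPAD, by the standard simplicial argument~\cite{ey}. Compute $b'$ by applying $\Psi$ to $b$ with spends accurate to $\epsilon'$. Then $\|b'-b\|_\infty\le2\epsilon'$. We have $S_j(b)\ge B_j-3\epsilon'$ unless $b'_j=\cp_j$. We have $S_j(b)\le B_j+3\epsilon'$ unless $b'_j=\underline b_j$, in which case $S_j(b')\le B_j$. Spend is Lipschitz, so $b'$ is an $\epsilon$-equilibrium for some $\epsilon'$ of polynomial bit length. \hfill$\square$

\section{Deferred Proofs for Section~\ref{sec:cold}}

\subsection{Proofs of Lemma~\ref{lem:three} and Proposition~\ref{prop:toy}}\label{app:three}

\paragraph{Lemma~\ref{lem:three}.} Index the candidates by place, and let $g_1=s_1-s_2$ and $g_2=s_2-s_3$. Then $\std(s)^2=\frac29(g_1+g_2)^2(1-\rho+\rho^2)$, so
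\[
\frac{g_1}{2T}=\lambda f_2(\rho),\qquad\frac{g_1+2g_2}{2T}=\lambda f_3(\rho).
\]
The odds of candidate $j$ are $p_j/(1-p_j)=e^{(s_j-c)/T}$. Using $p_1\ge\frac13$ and $p_3\le p_2\le\frac12$,
\[
e^{-g_1/T}=\frac{p_2(p_2+p_3)}{(1-p_2)\,p_1}\in[p_2^2,\,12p_2^2],\qquad
\frac{p_3}{p_2}\,e^{g_2/T}=\frac{1-p_3}{1-p_2}\in[1,2].
\]
The bounds follow. Monotonicity follows from $f_2'=(1-\rho/2)(1-\rho+\rho^2)^{-3/2}>0$ and $f_3^2=4-3f_2^2$. \hfill$\square$

\paragraph{Proposition~\ref{prop:toy}.} Let $\beta=e^{-0.03/\alpha}<0.05$, $b=(1,1,1)$, and $b'=(1,0.9,\beta)$. Note that $\lambda>1.06/\alpha\ge106$. At both bid vectors, campaign~1 is second and campaign~2 is last in both requests.

At $b$ the requests have $\rho=0.4$ and $\rho=50/99$. Since $f_2(0.4)>0.458$, $f_3(0.4)>1.835$, and $f_3(50/99)>1.726$,
\[
S_1(b)\le2.6\,e^{-0.458\lambda},\qquad S_2(b)\le e^{-1.835\lambda}+0.02\,e^{-1.726\lambda}\le0.021\,e^{-1.726\lambda}.
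\]
At $b'$ the first request has $\rho<0.3$ and the second has $\rho>0.55$. Since $f_2(0.3)<0.338$ and $f_3(0.55)<1.672$,
\[
S_1(b')\ge0.18\,e^{-0.338\lambda},\qquad S_2(b')\ge0.0025\,\beta\,e^{-1.672\lambda}.
\]
Thus $S_1(b')>S_1(b)$, and $S_2(b')/S_2(b)\ge e^{0.027/\alpha}/8.4>1$. Set $B_0=2$, $B_1=S_1(b')$, and $B_2=S_2(b')$. At $b$, every campaign is at its cap and within its budget. At $b'$, campaign~0 is at its cap and within its budget, and the other two spend exactly their budgets. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

All implied constants are absolute. Call a payment \emph{negligible} if it is at most $e^{-\Omega(\lambda)}$ times the payer's budget, and \emph{excessive} if it is at least $e^{\Omega(\lambda)}$ times that budget. Only finitely many such estimates occur below, and each campaign makes at most five payments. So we can choose $\gamma$, and then $\alpha_0$, small enough that two facts hold in every $(\gamma/\alpha)$-equilibrium. No payment is excessive, and a campaign whose payments are all negligible bids its cap. Rounding the budgets and the two prefactors in \eqref{eq:gate} to powers of two changes only the constants, so the data can be rational.

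\paragraph{Step 1 (the relay).} Where $w$ is the input of an inverter it pays $O(e^{-0.05\lambda})$, which is negligible. In its relay the fixed bidder is first. If $w$ is second there, then
\[
\rho=\frac{1+3y_w}{3+y_{w'}}=\frac13+\frac{3\,(y_w-y_{w'}/9)}{3+y_{w'}},
\]
and $w$ pays $\Theta(1)\,b_w\,e^{\lambda(f_2(1/3)-f_2(\rho))}$.

Suppose $y_w\ge y_{w'}/9+0.01$. Then either $w$ is second with $\rho\ge\frac13+0.0075$, or it is last and has exponent $f_3\ge1>f_2(1/3)$. In both cases its relay payment is negligible, although it is below its cap. This is impossible. Hence $y_w<0.13$, and $w$ is second. If $y_w\le y_{w'}/9-0.01$, then $\rho\le\frac13-0.0075$ and the payment is excessive. Therefore
\begin{equation}\label{eq:relay}
|y_w-y_{w'}/9|<0.01,\qquad\rho<0.35 .
\end{equation}

\paragraph{Step 2 (no feedback).} By \eqref{eq:relay}, campaign $w'$ pays at most $2e^{-\lambda(f_3(0.35)-f_2(1/3))}$ in the relay. We have $f_3(0.35)>1.877$, $f_2(1/3)=1/\sqrt7<0.378$, and $f_3(3/4)=5/\sqrt{13}<1.387$. So the payment is at most $2e^{-1.49\lambda}$, while $B_{w'}\ge e^{-1.44\lambda}$. It is negligible.

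\paragraph{Step 3 (the inverters).} Step~1 applies to every node, so each input has $b_v>0.87$. In its inverter, $v$ is therefore first and $w'$ is last. Campaign $w'$ pays
\[
\Theta(1)\,b_{w'}B_{w'}\,e^{\lambda(f_3(3/4)-f_3(\rho))},\qquad\text{where}\quad
\frac{\rho}{1-\rho}=\frac{300+401(\theta_w-y_v)/(1-\theta_w)}{101-b_{w'}} .
\]
The value $\rho=3/4$ corresponds to the ratio $3$.

If $y_v\ge\theta_w+0.01$, the ratio is at most $2.96$ and the payment is negligible. So in case~(a) all payments of $w'$ are negligible, $b_{w'}=1$, and \eqref{eq:relay} gives $y_w<0.01$.

If $y_v\le\theta_w-0.01$, the ratio is at least $304/101>3$, and the payment is at least $b_{w'}B_{w'}e^{\Omega(\lambda)}$. It is also at most $e^{\gamma/\alpha}B_{w'}$. For small $\gamma$ this gives $b_{w'}\le e^{-3\gamma/\alpha}$. For small $\alpha$ we then have $y_{w'}\ge0.99$, and \eqref{eq:relay} gives $y_w>0.1$. This is~(b). \hfill$\square$

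\subsection{Proof of Theorem~\ref{thm:cold}}\label{app:coldthm}

\paragraph{Hardness.} We solve a \textsc{Pure-Circuit} instance of out-degree at most $2$ from estimates that are within a factor $e^{\gamma/\alpha}$ of the bids of any $(\gamma/\alpha)$-equilibrium. This covers both (i) and (ii).

Each circuit node becomes a threshold node with threshold $0.04$. The output of a \textsc{Not} or \textsc{Nor} gate takes the gate's inputs as its own. For a \textsc{Purify} gate with input $u$, add two intermediate nodes with input $u$ and thresholds $0.04$ and $0.06$, and let each be the sole input of one output. Finally, give each circuit node $v$ two \emph{probes}, which are nodes with input $v$ and thresholds $0.02$ and $0.08$. Every node is an input of at most four others.

Fix a rational cutoff strictly between $e^{-2\gamma/\alpha}$ and $e^{-\gamma/\alpha}$. Call a probe $w$ \emph{high} if the estimate of $b_{w'}$ exceeds the cutoff, and \emph{low} otherwise. A probe is high in case~(a) of Lemma~\ref{lem:gate} and low in case~(b). Label $v$ by $1$ if its $0.02$-probe is low, by $0$ if its $0.08$-probe is high, and by $\bot$ otherwise. Then
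\[
y_v\le0.01\ \Rightarrow\ \text{label }1\ \Rightarrow\ y_v<0.03,\qquad
y_v\ge0.09\ \Rightarrow\ \text{label }0\ \Rightarrow\ y_v>0.07 .
\]
In particular the labels are well defined.

Lemma~\ref{lem:gate} now gives the \textsc{Not} and \textsc{Nor} conditions directly. A pure input of a \textsc{Purify} gate is inverted twice along each branch, so both outputs copy it. Any value $y_u$ lies outside at least one of the intervals $(0.03,0.05)$ and $(0.05,0.07)$. The corresponding intermediate node has $y<0.01$ or $y>0.1$, so the output it feeds is pure.

\paragraph{The upper bound.} By Lemma~\ref{lem:three}, every allocation is at least $\frac14e^{-2\lambda}$, and this is at least $e^{-3/\alpha}$ for $\alpha\le\frac12$. Hence
\[
e^{-3/\alpha}\,b_j\sum_ir_{ij}\le S_j\le b_j\sum_ir_{ij}
\]
for all bids. So $\underline b$ is a $(3/\alpha)$-equilibrium, and every equilibrium has $\underline b_j\le b_j\le e^{3/\alpha}\underline b_j$. \hfill$\square$

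\section{Deferred Proofs for Section~\ref{sec:repair}}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}
Consider one request, and let $u_j=(s_j-c)/(2T)$. Since $\cosh u\ge1+u^2/2\ge\sqrt2\,|u|$,
\[
s^\top Ls\le\sum_ja_j(s_j-c)^2=T^2\sum_j\frac{u_j^2}{\cosh^2u_j}\le\frac{nT^2}2 .
\]
In \eqref{eq:J} we have $\|g\|_2^2=1/(n\std(s)^2)$. Completing the square in the semidefinite form $L$ gives
\[
y^\top Jy=\frac{y^\top Ly-(g^\top y)\,y^\top Ls}{T}\ge-\frac{(g^\top y)^2\,s^\top Ls}{4T}\ge-\frac{\alpha\|y\|_2^2}{8\std(s)} .
\]
Let $G_j(b)=(S_j-B_j)/b_j=\sum_ir_{ij}p_{ij}-B_j/b_j$. Summing over requests, for $\xi\ne0$ and $b\in\mathcal U$,
\[
\xi^\top\nabla G(b)\,\xi\ge\sum_j\frac{\xi_j^2}{b_j^2}\Bigl(B_j-\frac\alpha8\sum_i\frac{s_{ij}^2}{\std(s_i)}\Bigr)>0 .
\]
So $(G(b)-G(b'))^\top(b-b')>0$ for distinct $b,b'\in\mathcal U$. An equilibrium $b$ satisfies $G(b)^\top(b'-b)\ge0$ for all feasible bids $b'$. Adding this inequality for two distinct equilibria in $\mathcal U$ gives a contradiction. \hfill$\square$

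\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
The hypothesis implies $\alpha<1$. As $c_i$ runs over $(0,\infty)$, the sum in \eqref{eq:thr} decreases strictly from $n_i$ to $n_i\sigma(-1/\alpha)<K_i$. So the root is unique, and it is smooth in the scores. Put $x_j=\log b_j$. Implicit differentiation gives
\[
\frac{\partial\log p_{ij}}{\partial x_k}=d_{ij}(\delta_{jk}-\pi_{ik}),\qquad
\pi_{ik}=\frac{a_{ik}s_{ik}}{\sum_\ell a_{i\ell}s_{i\ell}},\qquad
d_{ij}=\frac{(1-p_{ij})s_{ij}}{\alpha c_i}.
\]
With $t=(s_{ij}/c_i-1)/\alpha$, we have $\alpha d_{ij}=(1+\alpha t)/(1+e^t)\in[0,1]$. Also
\[
\frac{\partial\log S_j}{\partial x_k}=\delta_{jk}+\sum_i\frac{p_{ij}s_{ij}}{S_j}\,d_{ij}(\delta_{jk}-\pi_{ik}).
\]
This matrix has row sums $1$, nonpositive off-diagonal entries, and diagonal entries at most $1+1/\alpha$. So the Jacobian of $x\mapsto x+\omega\log(B/S)$ is nonnegative with row sums $1-\omega$. Clipping at the caps is nonexpansive, which proves~(i).

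The fixed points of the update are exactly the equilibria, so $b^\circ$ exists and is unique. At an $\epsilon$-equilibrium the update moves each $x_j$ by at most $\omega\epsilon$. Hence $\|x-x^\circ\|_\infty\le\omega\epsilon+(1-\omega)\|x-x^\circ\|_\infty$, which proves~(ii).

For (iii), the candidates with $s_{ij}<c_i/2$ receive total mass at most $n_ie^{-1/(2\alpha)}\le K_i/2$. Request $i$ therefore collects at least $c_iK_i/4$, and so $\sum_ic_iK_i\le4\sum_jB_j$ at $b^\circ$. The bids $b^\circ$ are the smoothed equilibrium at the fixed temperatures $T_i=\alpha c_i(b^\circ)$. Now apply \eqref{eq:bias}. \hfill$\square$

\end{document}
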